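# Dominant-Strategy Bandit Auctions with Square-Root Regret When Agents Learn Their Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pay-per-click auctions in which the principal learns click-through rates while $K$ agents learn their own values and revise their bids over $T$ rounds. We give a mechanism in which bidding one's value is exactly a dominant strategy, even against rivals who react to everything they see. When agents bid within their confidence intervals, its expected welfare and revenue regrets are $\widetilde O(\sqrt{KT}+C)$, improving on earlier rates of $T^{2/3}$. Here $C$ is a known bound on the number of rounds corrupted by an oblivious adversary. Agents see only their own impressions, and the mechanism occasionally pays a large rebate. For a further factor $\widetilde O(K)$ in regret, confidence bidding itself becomes dominant up to an error of $T^{-8}$. Finally, we show that dominant strategies rule out graceful degradation with an unknown $C$.

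## 1. Introduction

A pay-per-click auction involves two learning problems. The platform, or *principal*, does not know how often each ad is clicked. The advertisers, or *agents*, often do not know what a click is worth, and only they see the resulting sales. An efficient mechanism must let agents revise their bids as they learn. It must also stop displaying bad ads long before the good ones have been told apart.

Together these requirements make truthfulness hard. Once the allocation responds to bids, an agent's impressions tell her something about her rivals, and her later bids can depend on it. Consider a repeated second-price auction and a rival who bids high forever after losing the first round, but zero forever after winning it. Against her, it pays to lose the first round on purpose.

Exploring blindly and then holding a single auction avoids this problem at a regret of order $T^{2/3}$. Abernethy et al. (2020) obtain that rate while also resisting corrupted feedback, and argue in their Remark 1 that agent learning makes it unavoidable. In a related model, Braverman et al. (2017, Remark 4.1) ask whether a better bandit algorithm can be used without destroying dominant strategies. This leads to our main question:

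*Can agents learn their values at the optimal bandit rate inside a mechanism that is truthful in dominant strategies?*

**Our results.** They can, provided that each agent sees only her own impressions. Our mechanism bills at the end, may leave the slot empty, and pays rare large rebates. It is given a bound $C$ on the number of rounds whose feedback an oblivious adversary corrupts.

- For an agent who knows her value, bidding it maximizes expected utility against all adaptive strategies of her rivals (Theorem 4).
- If bids stay within confidence intervals, the expected welfare and revenue regrets are $\widetilde O(\sqrt{KT}+C)$ (Theorems 7 and 8). The $\sqrt{KT}$ term is necessary for welfare even without incentives (Auer et al., 2002). So the $T^{2/3}$ barrier does not hold once rebates are allowed.
- A learner who bids her empirical estimate loses only $\widetilde O(\sqrt{KT}+C)$ relative to her best informed strategy, against any rivals (Theorem 9a).
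- Abernethy et al. assume confidence bidding. Under a second tuning, with regret $\widetilde O(K^{3/2}\sqrt T+KC)$, we derive it from dominance. Clipping *any* strategy to the agent's confidence intervals costs at most $T^{-8}$, and strictly helps unless the strategy rarely strays (Theorem 9b).
- If a dominant-strategy mechanism for two agents lets an agent learn with regret $R\ge1$ on clean data, then $O(R)$ corrupted rounds force linear regret (Theorem 11). Tolerance to corruption must therefore be paid for in advance.

**Our techniques.** We place the agents on a ring. An agent can be eliminated only by her successor, who inherits her share of the impressions. As long as an agent survives, nothing she does is visible to any surviving rival. An activity rule limits how far bids can move, so it does not matter whether a rival is eliminated early or late. Together these make each agent face a list of prices that she cannot influence.

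Comparing only neighbors could let bad agents survive, but a random ring order limits the damage to logarithmic factors. Some prices depend on bids that eliminated rivals never submit. We recover these in expectation by occasionally replacing an agent with a lower-bidding proxy.

**Related work.** With known values, Babaioff et al. (2014) and Devanur & Kakade (2009) established the $T^{2/3}$ rate for deterministic truthful mechanisms. Babaioff et al. (2015) reached $\widetilde O(\sqrt{KT})$ with randomization and rebates, and Hu & Simchi-Levi (2026) did so for adversarial clicks. In both works agents bid once, so rivals cannot react. Xu et al. (2023) obtain $\widetilde O(K^{1/3}T^{2/3}+C)$ for unknown $C$. Their truthfulness argument, like that of Abernethy et al., holds the rivals' bids fixed.

With unknown values, Nazerzadeh et al. (2008) and Kandasamy et al. (2023) obtain asymptotic truthfulness. In the latter, both the regret and the gain from misreporting are of order $T^{2/3}$. Their matching lower bound concerns the expected maximum of three realized regrets, whereas we bound expectations separately. Ben Yahmed et al. (2025) reach $\widetilde O(\sqrt T)$ for strategic arms that cannot report more than they received; our bids are unverifiable. Bergemann & Välimäki (2010) achieve efficiency given a Bayesian model of learning. Nagel & Saitto (2025) show that dominance in dynamic mechanisms often requires limiting what agents observe.

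We borrow several devices. The proxy and rebate adapt the self-resampling of Babaioff et al. (2015), whose allocation rule also uses nested confidence intervals. Activity rules come from spectrum auctions (Milgrom, 2000), and our test rounds from Becker et al. (1964). The ring is inspired by leader election (Chang & Roberts, 1979) and inheritance rules (Pápai, 2000). Lemma 6 uses the standard ball-growing argument.

## 2. Model

**Pay-per-click setting.** There are $K\ge2$ agents and $T\ge4K$ rounds. For each agent $j$ and round $t$, nature independently draws a click $c_j^t\sim\mathrm{Bernoulli}(\rho_j)$ and an income $v_j^t\in[0,1]$ with mean $\mu_j$. Write $u_j=\rho_j\mu_j$, and let $u_{(1)}\ge u_{(2)}$ be the two largest of these numbers.

In round $t$ the principal displays at most one agent $a^t$ and fixes a per-click price $p^t$. The price may be negative but may not exceed the bid that won the round. If $a^t=j$, the principal sees $c_j^t$, and agent $j$ sees $t$, $c_j^t$ and $c_j^tv_j^t$. The others learn only that they were not displayed. Bids are private, and prices are disclosed after the last round.

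**Corruptions.** Before play, an adversary sees the table of clicks and incomes, but not the mechanism's coins. It rewrites the feedback of at most $C$ rounds, within the same ranges. The principal knows $C$. In Abernethy et al., by contrast, the adversary is adaptive and $C$ is unknown.

**Regret.** As in their work, payoffs are evaluated at the true rates. Displaying $j$ at price $p$ yields welfare $u_j$, revenue $\rho_jp$, and utility $\rho_j(\mu_j-p)$ to $j$. Empty rounds yield zero. For $C=0$ these are the expected actual payoffs. Define
$$\mathrm{WelReg}=Tu_{(1)}-\mathbb E\sum_tu_{a^t},\qquad \mathrm{RevReg}=Tu_{(2)}-\mathbb E\sum_t\rho_{a^t}p^t .$$

**Truthfulness requirement.** A strategy is any randomized map from an agent's observations to bids in $[0,1]$.

**Definition 1 (Truthful mechanism).** *A mechanism is truthful if, for every instance, adversary, agent $j$ and strategies of her rivals, always bidding $\mu_j$ maximizes her expected utility over all strategies.*

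## 3. A mechanism that is truthful against adaptive rivals

**Stages and lanes.** We form $\lfloor T/K\rfloor-1$ blocks of $K$ rounds and group them into stages $0,\dots,M$. Stage $m<M$ has $n_m=2^m$ blocks, and $1\le n_M\le2^M$. In each block, an independent uniformly random permutation assigns one round to each of $K$ *lanes*. Lane $j$ is the *home lane* of agent $j$, and she is told its rounds.

For a parameter $\kappa\ge10$ and $L=10\ln T$, set
$$\Lambda=\Big\lceil2\big(\sqrt{LT/K}+2C/K+L\big)\Big\rceil,\quad \epsilon_m=\frac{\Lambda}{2^m},\quad\delta_m=\kappa\epsilon_m,\quad\gamma=\frac1{2M\sqrt{KT}},\quad q_m=1-m\gamma .$$
Note that $\epsilon_m\ge1/T$, $n_m\epsilon_m\le\Lambda$, $q_m\ge1/2$ and $K\Lambda=\widetilde O(\sqrt{KT}+C)$.

**Weights and scores.** Let $\hat\rho_j^m$ and $\hat u_j^m$ be the averages of the possibly corrupted entries $c_j^t$ and $c_j^tv_j^t$ over lane $j$ before stage $m$. Put $w_j^0=1/T$ and
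$$w_j^m=\max\Big\{w_j^{m-1},\ \min\big\{\hat\rho_j^m-\epsilon_m,\ \min_{1\le k<m}(w_j^k+2\epsilon_k)\big\}\Big\}.$$
By induction, the weights lie in $(0,1]$ and
$$0\le w_j^k-w_j^m\le2\epsilon_m\qquad(1\le m\le k).\tag{1}$$
The mechanism uses $w_j^m$ only when $j$ has been displayed throughout her home lane, so it can compute it. A bid $b_j^m$ has *score* $s_j^m=w_j^mb_j^m$.

**Activity rule.** Define windows $I_j^0=[0,1]$ and $I_j^m=I_j^{m-1}\cap[s_j^m-\delta_m,s_j^m+\delta_m]$, with floors $f_j^m=\min I_j^m$. Score sequences must be *admissible*, meaning $s_j^m\in I_j^{m-1}$ for all $m$. By convention, a strategy that calls for an inadmissible score repeats its previous score, which (1) makes possible.

**Ring auction.** The active agents sit in a cyclic order. Given a margin $g>0$, agent $k$ *beats* agent $i$ if $s_k>s_i+g$. While some active agent is beaten by her active successor, we remove her permanently. Lane $i$ is then *held* by the first active agent at or after $i$.

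---

**Algorithm 1: Ring mechanism**

Secretly and independently draw a uniformly random cyclic order, margins $g_m\sim U[6\delta_m,8\delta_m]$, and audit times $\tau_j$. Each $\tau_j$ takes each value in $[M]$ with probability $\gamma$, and is $\infty$ otherwise. In stage $m$, a lane is *available* to $j$ unless it is the home lane of another agent $i$ with $\tau_i\le m$.

In stage $0$, all agents are active and are displayed for free in their home lanes. For $m=1,\dots,M$:

1. **Bids.** Collect an admissible bid from each active agent with $\tau_j\ge m$.
2. **Audits.** If such an agent has $\tau_j=m$, draw $z_j\sim U[f_j^{m-1},f_j^m]$. From this stage on, a *proxy* with constant score $z_j$ takes her place in the auctions.
3. **Auction.** Run the ring auction with margin $g_m$.
4. **Display.** Each agent with $\tau_j\le m$, active or not, is displayed for free in her home lane. Each active agent with $\tau_j>m$ is displayed in the available lanes she holds. All other lanes stay empty.
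5. **Prices.** For each lane of the second kind, the per-click price is $1/w_j^m$ times the infimum of the scores in $I_j^{m-1}$ with which $j$ would have held it in step 3.

**Rebates.** Suppose $j$ received a proxy at stage $\tau$, and the proxy holds $h^m$ lanes available to $j$ in stage $m$. Then the price in her last home round is
$$-\frac{f_j^\tau-f_j^{\tau-1}}{\gamma}\sum_{m>\tau}\frac{q_mn_m}{w_j^m}h^m .$$

**Tests.** Fewer than $2K$ rounds remain after stage $M$. Reserve one for each agent with $\tau_j=\infty$. Draw $m$ uniformly from $[M]$ and $y\sim U[0,1]$. Display her at price $y$ if $\bar b_j^m\ge y$, where $\bar b_j^m$ is her latest bid as of stage $m$. The other rounds stay empty.

---

An audit occurs with probability at most $KM\gamma=\frac12\sqrt{K/T}$, and a rebate is at most $T/\gamma$.

**Truthfulness guarantee.** We first check that the auction is well defined.

**Lemma 1.** *The outcome of the ring auction does not depend on the order of removals.*

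*Proof.* Suppose $i$ and $k$ are both removable and we remove $i$. Either the successor of $k$ is unchanged, or it was $i$ and is now an agent with a higher score. So $k$ stays removable, and any two available removals commute. The claim follows by induction on the number of active agents. □

Now fix an agent $j$ and drop her subscript. Fix all strategies of her rivals and all randomness except her audit and test coins. We call this an *environment*.

**Lemma 2 (Price list).** *Each environment determines sets of lanes $X^m(z)$, increasing in $z\in[0,1]$, with the following property. Suppose that $j$, or $j$ followed by her proxy, uses an admissible sequence $s^1,\dots,s^M$, continued in any admissible way after her removal. Then she holds exactly $X^m(s^m)$ in each stage $m$.*

*Proof sketch.* We read the sets off a run in which $j$ neither removes anyone nor is removed. While she is active, her surviving rivals cannot distinguish this run from the real one. Those she has removed could never have blocked her again. The complete proof is in Appendix A.1. □

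Let $\pi_i^m\ge0$ be the threshold score at which lane $i$ enters $X^m$, and let $Y^m(z)$ consist of the available lanes in $X^m(z)$. Write $x^m=w^m\mu$ for the truthful score, and
$$\ell^m(z)=\sum_{i\in Y^m(z)\triangle Y^m(x^m)}|x^m-\pi_i^m| .$$

**Lemma 3.** *Fix an environment, and let $s^m$ and $\bar b^m$ be the scores and latest bids of $j$ when she is not audited. Her expected payment, net of rebates and excluding the test, is*
$$\rho\sum_{m=1}^M\frac{q_mn_m}{w^m}\sum_{i\in Y^m(s^m)}\pi_i^m.\tag{2}$$
*Her expected utility is a constant independent of her strategy, minus the loss*
$$\rho\sum_{m=1}^M\Big[\frac{q_mn_m}{w^m}\,\ell^m(s^m)+\frac{q_M}{2M}(\bar b^m-\mu)^2\Big]\in[0,T].\tag{3}$$

The proof, in Appendix A.2, shows that the rebate exactly refunds the overcharge caused by the floors.

**Theorem 4.** *For every $\kappa\ge10$, Algorithm 1 is truthful. A truthful agent never pays more than her value per click.*

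*Proof.* The scores $x^m$ are admissible by (1). They make the loss (3) zero in every environment. No price exceeds the bid that won the round. □

## 4. Guarantees when agents do not know their value

We use the following analogue of the confidence bidding of Abernethy et al.

**Definition 2 (Confidence bidding).** *A score entered in the stage-$m$ auction by agent $j$ herself, rather than by a proxy, is wild if $|s_j^m-u_j|>\delta_m$. The agents are confidence bidding if, with probability at least $1-1/T$, no wild score is entered.*

The *plug-in strategy* uses the score $\hat s_j^m=\min\{\hat u_j^m,w_j^m\}$, which the agent can compute from her own observations.

**Lemma 5.** *For each $j$ there is an event $\mathcal E_j$ of probability at least $1-2T^{-10}$, determined by the feedback table and the lane assignment, on which for all $m\in[M]$*
$$\rho_j-2\epsilon_m\le w_j^m\le\max\{\rho_j,1/T\},\qquad|x_j^m-u_j|\le2\epsilon_m,\qquad|\hat s_j^m-x_j^m|\le3\epsilon_m .$$

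The proof is in Appendix B.1. Any score sequence with $|s^m-u_j|\le\delta_m/2$ for all $m$ is admissible. Hence any mix of truthful and plug-in agents is confidence bidding.

**Welfare guarantee.** For $y\in[0,1]^K$, call a run *$y$-accurate* if every score entered for any agent $k$ in any stage $m$, by her or her proxy, is within $2\delta_m$ of $y_k$. Let $D=\lceil5\log_2T\rceil+1$ and $\Gamma=12D(1+\log_2K)$. The next lemma is proved in Appendix B.2.

**Lemma 6.** *Fix $y$. With probability at least $1-T^{-3}$, the ring order is good for $y$: in every $y$-accurate run, every agent $k$ active after a stage $m\ge1$ has $y_k\ge\max_iy_i-\Gamma\delta_m$.*

**Theorem 7.** *If the agents are confidence bidding, Algorithm 1 has $\mathrm{WelReg}=\widetilde O\big(\kappa(\sqrt{KT}+C)\big)$.*

*Proof.* Except with probability $\frac12\sqrt{K/T}+2/T$, there is no audit, no score is wild, and the order is good for $u$. Stage $m\ge1$ then loses at most $Kn_m\Gamma\delta_m\le K\Gamma\kappa\Lambda$. Stage $0$ and the final rounds lose at most $3K$. Thus
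$$\mathrm{WelReg}\le KM\Gamma\kappa\Lambda+3K+\tfrac12\sqrt{KT}+2.\qquad\square$$

**Revenue guarantee.** Revenue is counted net of rebates.

**Theorem 8.** *If the agents are confidence bidding, Algorithm 1 has $\mathrm{RevReg}\le\widetilde O\big(\kappa(\sqrt{KT}+C)\big)$.*

*Proof sketch.* By Lemma 6, a proxy whose score is well below $u_{(2)}$ is removed. So the list prices in (2) cannot be much lower than $u_{(2)}$. The complete proof is in Appendix B.3. □

**Why agents bid within confidence intervals.** A learner might overbid to obtain extra samples, or to probe a rival who knows something about her value. Such bids are not automatically dominated. Wider margins make them unprofitable.

For any strategy $\sigma$, its *clipped version* $\tilde\sigma$ runs $\sigma$ on the agent's actual observations. It replaces each score that $\sigma$ calls for by the nearest point of $[\hat s^m-6\epsilon_m,\hat s^m+6\epsilon_m]$. Clipping requires no knowledge of the instance or the rivals.

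**Theorem 9.** *Fix any instance, adversary and strategies of the rivals of $j$. Let $U$ denote her expected utility.*

*(a) For every $\kappa\ge10$, the plug-in strategy earns at most $5KM\Lambda+1=\widetilde O(\sqrt{KT}+C)$ less than truthful bidding.*

*(b) Let $\kappa\ge324KM$. If $\sigma$ enters a wild score with probability $\beta$, then*
$$U(\tilde\sigma)\ge U(\sigma)+\beta T^{-4}-T^{-8}.$$

*Proof sketch for (b).* Clipping changes what the agent sees only when it corrects a substantial bidding mistake. The lost information matters only if a later price falls near her value, and random margins make this unlikely. Both parts are proved in Appendix B.4. □

**Corollary 10.** *Let $\kappa=324KM$. On every instance, for every strategy profile in which no agent would gain more than $T^{-6}$ by clipping, both regrets are at most $\widetilde O(K^{3/2}\sqrt T+KC)$.*

*Proof.* By Theorem 9b, each agent has $\beta\le2T^{-2}$. Since $2KT^{-2}\le1/T$, Theorems 7 and 8 apply. □

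Truthful and plug-in agents satisfy the hypothesis, because clipping leaves their scores unchanged on $\mathcal E_j$.

## 5. Corruption must be paid for in advance

Algorithm 1 pays for the bound $C$ even when no corruption occurs. The following theorem shows that every truthful mechanism does.

**Theorem 11.** *Consider a truthful mechanism for two agents and an integer $1\le C\le T$. Let agent 1 bid truthfully, and let agent 2 follow a fixed strategy $\sigma$ that does not depend on the instance. Suppose the welfare regret is at most $R_0$ on all uncorrupted instances, and at most $R_1$ whenever at most $C$ rounds are corrupted. Then*
$$\frac{16R_0}{C}+\frac{8R_1}{T}\ge1 .$$
*In particular, $R_1\ge T/16$ whenever $C\ge32R_0$.*

*Proof.* Take $\rho_1=\rho_2=1$ and deterministic incomes. Let $F$ be the event that agent 2 is displayed in fewer than $C/2$ of the first $C$ rounds. Consider the following strategy for her. She runs $\sigma$ on fictitious incomes: $1/2$ during the first $C$ rounds, and afterwards $1$ if $F$ occurred and $0$ otherwise.

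Let $N(b)$ be the expected number of impressions that agent 1 gets against this strategy by always bidding $b$. Adding the truthfulness inequalities for the values $1/4$ and $3/4$ gives $N(3/4)\ge N(1/4)$.

Let $b=3/4$. The first $C$ rounds are distributed as in the clean instance $\mu=(3/4,1/2)$, so $\Pr(F^c)\le8R_0/C$. On $F$, the run coincides with a run on $\mu=(3/4,1)$ in which agent 2's first $C$ incomes are corrupted to $1/2$. There agent 1 gets at most $4R_1$ impressions in expectation. Hence $N(3/4)\le4R_1+8R_0T/C$.

Let $b=1/4$. The clean instance $(1/4,1/2)$ gives $\Pr(F)\le8R_0/C$. On $F^c$, the run coincides with a similarly corrupted run on $(1/4,0)$. There agent 1 misses at most $4R_1$ rounds in expectation. Hence $N(1/4)\ge T-4R_1-8R_0T/C$.

Combining the three inequalities proves the theorem. □

**Remark 1.** The graceful degradation obtained by Abernethy et al. therefore cannot be combined with truthfulness against reacting rivals. We leave open whether our upper bounds survive when impressions are public or rebates are forbidden, and whether the extra factor $K$ in Corollary 10 is needed.

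## References

Abernethy, J., Kumar, B., Lykouris, T., and Xu, Y. Bridging truthfulness and corruption-robustness in multi-armed bandit mechanisms. *ICML Workshop on Incentives in Machine Learning*, 2020.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

Babaioff, M., Sharma, Y., and Slivkins, A. Characterizing truthful multi-armed bandit mechanisms. *SIAM J. Comput.*, 2014.

Babaioff, M., Kleinberg, R., and Slivkins, A. Truthful mechanisms with implicit payment computation. *J. ACM*, 2015.

Becker, G., DeGroot, M., and Marschak, J. Measuring utility by a single-response sequential method. *Behavioral Science*, 1964.

Ben Yahmed, A., Calauzènes, C., and Perchet, V. Strategic multi-armed bandit problems under debt-free reporting. arXiv:2501.16018, 2025.

Bergemann, D. and Välimäki, J. The dynamic pivot mechanism. *Econometrica*, 2010.

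Braverman, M., Mao, J., Schneider, J., and Weinberg, S. M. Multi-armed bandit problems with strategic arms. arXiv:1706.09060, 2017.

Chang, E. and Roberts, R. An improved algorithm for decentralized extrema-finding in circular configurations of processes. *Commun. ACM*, 1979.

Devanur, N. and Kakade, S. The price of truthfulness for pay-per-click auctions. *EC*, 2009.

Hu, H. and Simchi-Levi, D. Optimal ex-post monotone allocation in adversarial multi-armed bandits. arXiv:2612.32604, 2026.

Kandasamy, K., Gonzalez, J., Jordan, M., and Stoica, I. VCG mechanism design with unknown agent values under stochastic bandit feedback. *JMLR*, 2023.

Milgrom, P. Putting auction theory to work: The simultaneous ascending auction. *J. Political Economy*, 2000.

Nagel, L. and Saitto, R. As-if dominant strategy mechanisms. Working paper, 2025.

Nazerzadeh, H., Saberi, A., and Vohra, R. Dynamic cost-per-action mechanisms and applications to online advertising. *WWW*, 2008.

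Pápai, S. Strategyproof assignment by hierarchical exchange. *Econometrica*, 2000.

Xu, Y., Kumar, B., and Abernethy, J. On the robustness of epoch-greedy in multi-agent contextual bandit mechanisms. arXiv:2307.07675, 2023.

# Supplementary Material

## A. Omitted proofs from Section 3

### A.1. Proof of Lemma 2

*Beating persists.* Suppose one admissible sequence beats another in stage $m$. In every later stage $k$, their difference exceeds $g_m-2\delta_m\ge4\delta_m\ge g_k$. So it beats the other in stage $k$ too.

*The ghost run.* Number the agents $1,\dots,K$ along the ring, with $j=K$. In the *ghost run*, $j$ stays on the ring but neither removes anyone nor is removed. The proof of Lemma 1 applies to these auctions as well. This run does not depend on her bids.

Let $G^m$ be the set of rivals active after stage $m$ of the ghost run. Define $X^m(z)$ as the set of lanes $j$ holds after an ordinary ring auction on $G^{m-1}\cup\{j\}$ with margin $g_m$. In this auction she has score $z$ and the rivals have their stage-$m$ ghost scores.

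To evaluate it, first make all removals that do not involve $j$. The rivals left are $G^m$. Let $V^m$ be the score of her successor $\min G^m$. If $V^m>z+g_m$, she is removed. Otherwise she removes predecessors until she meets one she does not beat or none is left, and the auction ends.

Let $A_i^m$ be the largest score among the $k\in G^{m-1}$ with $k\ge i$, or $-\infty$ if there are none. If $j$ survives, she holds lane $i$ exactly when all these rivals are removed. The highest of them can be removed only by $j$, and if she beats that one she beats them all. Therefore
$$i\in X^m(z)\iff z\ge V^m-g_m\ \text{ and }\ z>A_i^m+g_m.\tag{4}$$
So $X^m$ is increasing. Its thresholds are $\pi_i^m=\max\{\theta_i^m,0\}$, where $\theta_i^m=\max\{V^m-g_m,\,A_i^m+g_m\}$.

*Before her removal.* We show by induction that, if $j$ is active after stage $m$ of the real run, then:

1. the active rivals form an initial segment $P^m$ of $G^m$;
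2. each of them has made the same observations in both runs;
3. in stage $m$, her score beats the ghost score of every member of $G^m\setminus P^m$.

This holds for $m=0$. Assume it for $m-1$. The members of $P^{m-1}$, or their proxies, enter their ghost scores in stage $m$. Since beating persists, $j$ beats every member of $G^{m-1}\setminus P^{m-1}$. The auction defining $X^m(s^m)$ may therefore begin by removing these agents, and what remains is the real auction. By Lemma 1 the two auctions have the same outcome, so she holds $X^m(s^m)$.

If she survives, the evaluation above gives properties 1 and 3. Each surviving rival has the same active predecessor in both runs. She therefore holds the same lanes, none of which is lane $j$, and makes the same observations. This gives property 2.

*After her removal.* If $j$ is removed in stage $m$, then $\min G^m$ beats her in that stage, and hence in stage $m+1$. Removals pass lanes only to higher scores, so $V^{m+1}$ is at least this rival's score in stage $m+1$. Thus $\min G^{m+1}$ beats her and $X^{m+1}(s^{m+1})=\emptyset$. Repeating the argument covers all later stages. □

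### A.2. Proof of Lemma 3

Continue her scores as a constant after removal. With probability $q_m$ we have $\tau_j>m$, and she receives the lanes $Y^m(s^m)$ in stage $m$. By Lemma 2, lane $i$ is priced at $\max\{\pi_i^m,f^{m-1}\}/w^m$. Since $s^m\ge f^{m-1}$,
$$\sum_{i\in Y^m(s^m)}\big(\max\{\pi_i^m,f^{m-1}\}-\pi_i^m\big)=\int_0^{f^{m-1}}|Y^m(z)|\,dz.\tag{5}$$

With probability $\gamma$ we have $\tau_j=\tau$. Her first $\tau$ bids are then those of the unaudited run. The sequence $s^1,\dots,s^{\tau-1},z,z,\dots$ is admissible for each $z\in[f^{\tau-1},f^\tau]$, so $h^m=|Y^m(z)|$. This case contributes an expected rebate of
$$\rho\sum_{m>\tau}\frac{q_mn_m}{w^m}\int_{f^{\tau-1}}^{f^\tau}|Y^m(z)|\,dz .$$
The formula also holds if she was removed before stage $\tau$. In that case there is no rebate, and $Y^m(z)\subseteq Y^m(s^m)=\emptyset$ on the range of integration. Summing over $\tau$ cancels the overcharges (5) and proves (2).

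The utility from free rounds does not depend on her strategy. By (2), stage $m$ otherwise contributes
$$\frac{\rho q_mn_m}{w^m}\sum_{i\in Y^m(s^m)}(x^m-\pi_i^m)=\frac{\rho q_mn_m}{w^m}\Big[\sum_{i\in Y^m(x^m)}(x^m-\pi_i^m)-\ell^m(s^m)\Big].$$
A test of bid $b$ yields $\rho(\mu b-b^2/2)=\rho\big(\mu^2-(b-\mu)^2\big)/2$, and stage $m$ is tested with probability $q_M/M$. This proves the formula in (3).

Finally, each term of $\ell^m(s^m)$ is at most $|s^m-x^m|\le w^m$. The loss is therefore at most $K\sum_mn_m+1/2\le T$. □

## B. Omitted proofs from Section 4

### B.1. Proof of Lemma 5

Given the corrupted rounds, the number $Z$ of them in lane $j$ is a sum of independent Bernoulli variables with total mean at most $C/K$. Hence $\mathbb Ee^Z\le e^{2C/K}$, and $Z\le2C/K+L$ except with probability $e^{-L}$.

Before stage $m$, the lane has $2^m-1\in[2^{m-1},T/K]$ rounds. By Hoeffding's inequality, each of the two uncorrupted sums is within $\sqrt{LT/K}$ of its mean, except with probability $2e^{-2L}$. So, except with probability $e^{-L}+4Me^{-2L}\le2T^{-10}$,
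$$|\hat\rho^m-\rho|\le\epsilon_m\quad\text{and}\quad|\hat u^m-u|\le\epsilon_m\qquad\text{for all }m\in[M].$$
Let $\mathcal E_j$ be this event.

On it, $\hat\rho^m-\epsilon_m\in[\rho-2\epsilon_m,\rho]$. Inductively $w^k+2\epsilon_k\ge\rho$ for $1\le k<m$, which gives the bounds on $w^m$. Thus $|x^m-u|\le|w^m-\rho|\le2\epsilon_m$. Since $x^m\le w^m$, we also get $|\hat s^m-x^m|\le|\hat u^m-x^m|\le3\epsilon_m$. □

### B.2. Proof of Lemma 6

In a $y$-accurate run, an agent is removed only by one with strictly larger $y$, because $g_m>4\delta_m$. So maximizers of $y$ are never removed, and each removed agent has smaller $y$ than the holder of her lane. Moreover, after stage $m$, moving from an active agent to her active successor increases $y$ by at most $g_m+4\delta_m\le12\delta_m$.

Fix $m$. Put $W=12D\delta_m$ and $H_r=\{k:y_k\ge\max_iy_i-rW\}$. Since $1\le|H_r|\le K$, some integer $0\le r\le\log_2K$ has $|H_{r+1}|\le2|H_r|$. Let $B=H_{r+1}\setminus H_r$, so that $|B|\le|H_r|$.

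Consider the cyclic order induced on $H_{r+1}$. A given member of $B$ is followed by $D-1$ further members of $B$ with probability at most $2^{1-D}\le T^{-5}$. By a union bound, with probability at least $1-T^{-3}$ there is no stage for which $D$ members of $B$ are consecutive. Fix such an order.

Suppose an agent outside $H_{r+1}$ is active after stage $m$. Walk from her along active successors until the first member of $H_r$. The walk crosses a band of width $W$ in upward steps of at most $12\delta_m$, so it visits at least $D$ members of $B$. Every removed agent skipped before the last step has smaller $y$ than the next agent visited, and so is not in $H_r$. Hence $D$ members of $B$ are consecutive in the induced order, a contradiction.

All active agents therefore lie in $H_{r+1}$, and $(r+1)W\le\Gamma\delta_m$. □

### B.3. Proof of Theorem 8

Let $\omega$ be all randomness except the audit and test coins. Call the run with no audits the *base run*. Test payments and all terms of (2) are nonnegative. Keeping only the environments in which no rival is audited, the expected revenue is at least
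$$q_M^K\ \mathbb E_\omega\sum_{m=1}^Mn_m\sum_{i=1}^K\frac{\rho_j}{w_j^m}\,\pi_i^m.\tag{6}$$
Here $j$ is the holder of lane $i$ in stage $m$ of the base run, and $\pi_i^m$ comes from her price list. Also $q_M^K\ge1-\frac12\sqrt{K/T}$.

*Proxy runs.* Let $\tau$ be a stage in which $j$ bids in the base run, and let $z\in[f_j^{\tau-1},f_j^\tau)$. The *$(j,z)$-run* is the run in which only $j$ is audited, at stage $\tau$, with proxy score $z$. Let $\lambda_j(\omega)$ be the Lebesgue measure of the $z$ whose $(j,z)$-run contains a wild score.

For each pair $(j,\tau)$, this audit pattern has probability $\gamma q_M^{K-1}\ge\gamma/2$. Given the pattern, $z$ has density at least $1$ on its interval. The patterns are disjoint, so confidence bidding implies
$$\mathbb E\sum_j\lambda_j\le\frac2{\gamma T}.\tag{7}$$

*Bounding the prices.* Consider $u$ and the vectors obtained from it by replacing one coordinate with a multiple of $1/T$ in $[0,1]$. There are at most $T^2$ of them. With probability at least $1-3/T$, the order is good for all these vectors, every $\mathcal E_j$ holds, and the base run has no wild score. Assume this, and let $j$ hold lane $i$ in stage $m$.

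By Lemma 6, $s_j^m\ge u_{(1)}-(\Gamma+1)\delta_m$. The window $I_j^{m-1}$ contains $s_j^m$ and has length at most $4\delta_m$; for $m=1$ this holds because $4\delta_1\ge1$. Therefore
$$f_j^{m-1}\ge\zeta_m:=u_{(2)}-(\Gamma+5)\delta_m .$$

Take $z\in[0,\zeta_m)$ whose $(j,z)$-run has no wild score. Let $y$ equal $u$, except that $y_j$ is $z$ rounded down to a multiple of $1/T$. Each score $s_j^k$ entered before the audit is within $\delta_k$ of $z$, so this run is $y$-accurate. Since $\max_ky_k\ge u_{(2)}$, Lemma 6 shows that the proxy holds nothing in stage $m$. By Lemma 2, $\pi_i^m\ge z$.

This holds for all $z\in[0,\zeta_m)$ outside a set of measure $\lambda_j$, so $\pi_i^m\ge\zeta_m-\lambda_j$. By Lemma 5, either $w_j^m\le\rho_j$ or $\pi_i^m\le w_j^m=1/T$. In both cases
$$\frac{\rho_j}{w_j^m}\pi_i^m\ge u_{(2)}-(\Gamma+5)\delta_m-\sum_k\lambda_k-\frac1T .$$
At most $3K$ rounds lie outside stages $1,\dots,M$. Substituting into (6) and using (7),
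$$\mathrm{RevReg}\le KM(\Gamma+5)\kappa\Lambda+\big(4M+\tfrac12\big)\sqrt{KT}+3K+4.\qquad\square$$

### B.4. Proof of Theorem 9

We compare the losses (3). The complement of $\mathcal E_j$ affects any comparison by at most $2T^{-9}$, so assume $\mathcal E_j$.

**Part (a).** Continue the plug-in scores by $x^m$ after removal. The resulting sequence stays within $5\epsilon_m\le\delta_m/2$ of $u$, so it is admissible. Each of the at most $K$ terms of $\ell^m$ is at most $\min\{3\epsilon_m,w^m\}$. Since $\rho\le w^m+2\epsilon_m$, we get $\rho\,\ell^m/w^m\le5K\epsilon_m$. The loss is thus at most $5KM\Lambda+1/2$, which proves (a).

**Part (b).** Fix the whole environment except the margins. This fixes $w^m$, $x^m$ and $\hat s^m$. By Lemma 5, clipping a score $s$ in stage $m$ produces a score $\tilde s$ such that:

- $\tilde s$ lies between $x^m$ and $s$;
- $|\tilde s-x^m|\le9\epsilon_m$;
- if $\tilde s\ne s$, then $|\tilde s-x^m|\ge3\epsilon_m$.

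Continue the clipped scores by $x^m$ after removal. They stay within $11\epsilon_m\le\delta_m/2$ of $u$, so they are admissible.

Say that the runs of $\sigma$ and $\tilde\sigma$ *diverge at* $m<M$ if $m$ is the first stage in which they give $j$ different available lanes. Until then she makes the same observations in both.

*Case 1: the runs do not diverge.* Every bid of $\tilde\sigma$ lies between $\mu$ and the corresponding bid of $\sigma$, so no term of (3) increases. If $\sigma$ enters a wild score in stage $m$, then $|s^m-x^m|>\delta_m-2\epsilon_m\ge11\epsilon_m$. The test term then falls by at least
$$\frac{\rho}{4M}(11^2-9^2)\epsilon_m^2\ge\rho T^{-3}.$$

*Case 2: the runs diverge at $m$.* The losses $\ell^k$ agree for $k<m$. In stage $m$, some available lane on which the runs differ has its price between $\tilde s^m$ and $s^m$. Hence $\ell^m(s^m)-\ell^m(\tilde s^m)\ge3\epsilon_m$. Since $n_m\epsilon_m=\Lambda$ for $m<M$, clipping saves at least $\frac32\rho\Lambda/w^m$ in this stage.

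The later losses of $\sigma$ are nonnegative, so it remains to bound those of $\tilde\sigma$. Divergence at $m$ is determined by $g_1,\dots,g_m$. For $k>m$, condition on $g_1,\dots,g_{k-1}$. This fixes $G^{k-1}$, the ghost scores in stage $k$, and every $A_i^k$.

We claim that $V^k$ is nonincreasing in $g_k$. Compute it by scanning $G^{k-1}$ backwards from $j$, keeping the score $v$ of the latest survivor. On meeting a score $s$, we retain $v$ if $v>s+g_k$, and otherwise replace it by $s$. This update is nondecreasing in $v$ and nonincreasing in $g_k$, which proves the claim.

Thus $V^k-g_k$ and $A_i^k+g_k$ are both monotone in $g_k$ and change at least as fast as $g_k$ does. Since $g_k$ is uniform on an interval of length $2\kappa\epsilon_k$, each of them lies within $9\epsilon_k$ of $x^k$ with probability at most $9/\kappa$.

By (4), lane $i$ contributes to $\ell^k(\tilde s^k)$ only if $|\theta_i^k-x^k|\le9\epsilon_k$, and then it contributes at most $9\epsilon_k$. The conditional expectation of $\ell^k(\tilde s^k)$ is therefore at most $162K\epsilon_k/\kappa$. As $w^k\ge w^m$, all later stages together cost at most
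$$\frac{162KM}{\kappa}\cdot\frac{\rho\Lambda}{w^m}\le\frac{\rho\Lambda}{2w^m}$$
in expectation. The test terms total at most $\rho/2$. Conditional on divergence at $m$, clipping thus gains at least $\rho\Lambda/w^m-\rho/2\ge\rho/2$.

*Conclusion.* On $\mathcal E_j$, the expected gain is at least $\rho T^{-3}$ times the probability that $\sigma$ enters a wild score when unaudited. Any wild score that she enters before an audit also occurs in the unaudited run.

If $\rho<1/T$, then $w^m=1/T$ on $\mathcal E_j$. Both $s^m$ and $u$ then lie in $[0,1/T]$, and no score is wild. Otherwise $\rho T^{-3}\ge T^{-4}$. In either case
$$U(\tilde\sigma)-U(\sigma)\ge T^{-4}(\beta-2T^{-10})-2T^{-9}\ge\beta T^{-4}-T^{-8}.\qquad\square$$
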